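# Optimal Monte Carlo Estimation with Interruptible Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate a mean by a deadline from $K$ unbiased Monte Carlo estimators whose running times are random, unknown, and possibly dependent on their outputs. The customary target is the smallest product of expected cost and variance. We determine what replaces this target when runs may be interrupted. For outputs in $[0,1]$ and arbitrary running times, we give an explicit error bound that a single procedure attains. The bound is optimal up to a universal constant for every distribution of the best estimator, every $K$, and every deadline, and its asymptotic constant is exact. In the worst case over outputs, a running time $D$ costs on the order of $(\mathbb E\sqrt D)^2$ rather than $\mathbb ED$. We then show that a pool can certify far more accuracy than any one of its members, and that two members determine how much.

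## 1. Introduction

The time taken by a simulation is often as random as its result. A sampler may wait for an acceptance, a coupling, or a first passage, and a few long runs can consume most of the budget. Discarding these runs is unsafe, because their outputs may differ systematically from the rest. The standard practice is to finish every run and to judge an estimator by its expected cost times its variance.

Neufeld et al. (2014) asked how to combine several such estimators when none of their distributions is known, and used bandit allocation to approach the best cost–variance product. In this paper we address the question behind theirs: *how accurately can any procedure estimate the common mean in time $t$?* A procedure may start, pause, resume and abandon runs. All it learns from an unfinished run is that the run has not finished.

Our first contribution is a finite-time answer with matching bounds. We define an explicit functional $\sigma_k(t)$ of the $k$th estimator, and construct a procedure whose root mean squared error is at most
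$$
\min_k\Big\{(1+\eta)\frac{\sigma_k(t)}{\sqrt t}+C_\eta\,\mathbb E\min\Big(\frac{KD_k}{t},1\Big)\Big\},
$$
where $D_k$ is the running time. No tail condition or independence assumption is needed, and poor estimators affect the bound only through their number. Both terms are necessary, whatever the distribution of the estimator being competed with. The limit $\sigma_k^2$ of $\sigma_k(t)^2$ never exceeds the cost–variance product. It can be smaller by any factor, and it is finite whenever $\mathbb E\sqrt{D_k}<\infty$.

Second, we ask whether a pool can do better than its best member. For confidence intervals it can: two estimators that are useless separately may together give length $O(t^{-1/2})$. We determine the optimal length for every pool up to logarithms and an unavoidable factor $K$. It is governed by one estimator for the lower endpoint and one for the upper.

Stopping some paths early is an established variance reduction technique (Glasserman & Staum, 2003; Rhee & Glynn, 2015; Vihola, 2018). These works optimize within a family of estimators built from given approximations, and our $\sigma^2$ is the value of an allocation problem of the same kind. What we add is optimality among all procedures, at every deadline, with no approximations supplied and no knowledge of the distributions.

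## 2. Background on Budgeted Simulation

Suppose a run has variance $V$ and expected duration $\delta<\infty$. The average of the runs completed by time $t$ is asymptotically normal with variance $\delta V/t$. This is the efficiency principle of Hammersley & Handscomb (1964), formalized by Glynn & Whitt (1992). Write $L_k(t)$ for the mean squared error (MSE) of this average under estimator $k$. Neufeld et al. (2014) define the regret of a procedure with MSE $L(t)$ as
$$
R(t)=t^2\big(L(t)-\min_kL_k(t)\big).\tag{1}
$$
They obtain $R(t)=\tilde O(\sqrt t)$ for bounded outputs, under tail and concentration conditions, using procedures that finish every run.

When runs have unit cost and outputs lie in $[0,1]$, Dagum et al. (2000) give an algorithm whose sample size is optimal for each distribution, up to a constant. At constant confidence it corresponds to error $\sqrt{V/t}+1/t$. Our bound reduces to this expression when $K=1$ and $D=1$.

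Interruption is well understood for Las Vegas algorithms, where one finished run suffices. A fixed cutoff is optimal if the distribution of the running time is known, and not knowing it costs a logarithmic factor (Luby et al., 1993; see also Scaman, 2023). For estimation, the optimal schedule generally uses many cutoffs, and we show that not knowing the distribution costs only a constant.

Multilevel methods (Giles, 2008) also combine many short computations with a few long ones. Their allocations are usually tuned by pilot runs. He & Zheng (2026) analyze this tuning for a randomized multilevel estimator, assuming geometric decay across levels and a truncated normal model for the pilot errors.

## 3. Combining Interruptible Estimators

An *estimator* is the law $\psi$ of a pair $(X,D)$, consisting of an output and a running time. A *pool* is a list $\Psi=(\psi_1,\dots,\psi_K)$ satisfying the following assumption.

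**Assumption 3.1.** Under each $\psi_k$, we have $X\in[0,1]$, $D\in\{1,2,\dots\}$ and $\mathbb EX=\mu$. Different runs are independent.

A *procedure* knows $K$ and an integer deadline $t$, and may be randomized. In each of at most $t$ steps, it advances a new or unfinished run by one step. A run reveals $X$ when it receives its $D$th step. The procedure then returns $\hat\mu$, with loss $L(t,\Psi)=\mathbb E(\hat\mu-\mu)^2$. Only simulation steps are charged. The *transcript* consists of the procedure's internal randomness and its observations.

For one estimator, let $V=\operatorname{Var}X$ and $\delta=\mathbb ED\le\infty$, and define
$$
c(s)=\mathbb E[D\wedge s],\qquad u(s)=\min_a\mathbb E[(X-a)^2;\,D>s],\qquad \rho(s)=c(s)/s .
$$
Thus $c(s)$ is the cost of a run capped at $s$ steps, and $u(s)$ is the variance that such a run leaves unresolved. Put $c(\infty)=\delta$ and $u(\infty)=0$, and let
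$$
g(x)=\min_{s\in\{0,1,\dots,\infty\}}\Big\{c(s)+\frac{u(s)}{x^2}\Big\},\qquad
\sigma(t)=\frac12\int_0^\infty\min\{c(t),g(x)\}\,dx .
$$
As $t\to\infty$, $\sigma(t)$ increases to $\sigma=\frac12\int_0^\infty g$. Our measure of difficulty is
$$
\mathcal E_K(\psi,t)=\frac{\sigma(t)}{\sqrt t}+\rho(t/K),\qquad t>0.\tag{2}
$$
The first term is the sampling error under the best caps. The second is the probability mass of slow runs that can remain unseen during $t/K$ steps.

A subscript $k$ refers to $\psi_k$. The letter $C$ denotes universal constants, which may change from line to line.

## 4. Competing with the Best Estimator

We begin with one estimator and a fixed *plan*. A plan consists of caps $s_1\ge s_2\ge\cdots$, eventually zero, with $D\le s_1$ almost surely, together with guesses $a_i\in[0,1]$. Run $i$ is abandoned after $s_i$ steps. For $j\le i$, the quantity
$$
Y_j^{(i)}=X_j\,\mathbb I\{D_j\le s_i\}+a_i\,\mathbb I\{D_j>s_i\}
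$$
is then observable, so we may form the finite sum
$$
\hat\mu=X_1+\sum_{i\ge2}\frac1i\Big(Y_i^{(i)}-\frac1{i-1}\sum_{j<i}Y_j^{(i)}\Big).\tag{3}
$$
This is a nested control variate estimator, as in Peherstorfer et al. (2016). As in the estimator of Kaplan & Meier (1958), longer runs stand in for abandoned ones. We write its variance in a form that separates across runs.

**Theorem 1 (Variance Identity).** *The estimate (3) is unbiased, has expected cost $\sum_ic(s_i)$, and satisfies*
$$
\operatorname{Var}\hat\mu=\sum_{i\ge2}\frac{\operatorname{Var}\big((X-a_i)\mathbb I\{D>s_i\}\big)}{i(i-1)} .
$$

*Proof.* Take $n$ beyond the last positive cap. Let $h_i\in\mathbb R^n$ be the coefficient vector of the $i$th summand of (3), and put $R^{(i)}_j=X_j-Y^{(i)}_j$. Telescoping gives
$$
\hat\mu=\frac1n\sum_{j\le n}X_j-\sum_{i=2}^n\langle h_i,R^{(i)}\rangle .
$$
The vectors $h_i$ are orthogonal to each other and to the constant vector, and $\|h_i\|^2=1/(i(i-1))$. Since the runs are i.i.d., the subtracted terms are centered and all the terms are uncorrelated. Finally, $V/n=\sum_{i>n}V/(i(i-1))$. ∎

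With $a_i=\mathbb E[X\mid D>s_i]$, the $i$th numerator equals $u(s_i)$. Balancing cost against variance therefore gives a separate minimization for each run, namely the one defining $g(x)$, with $x$ roughly proportional to $i$. The next theorem shows that more elaborate procedures cannot do better.

**Theorem 2 (Lower Bounds).**

*(a) Fix an estimator $\psi$, integers $K,t\ge1$, and a procedure. Write $\mathcal E=\mathcal E_K(\psi,t)$. There are pools $\Psi,\Psi'$ of size $K$ such that:*

- *$\Psi$ contains $\psi$, and $\Psi'$ contains some $\psi'$ with $\mathcal E_K(\psi',t)\le\frac32\mathcal E$;*
- *their means differ by at least $\mathcal E/17$;*
- *the laws of their transcripts have total variation distance at most $1/2$.*

*Consequently, $\max\{L(t,\Psi),L(t,\Psi')\}^{1/2}\ge\mathcal E/49$.*

*(b) Fix a pool $\Psi$ and $\beta>0$. Let $\mathcal N$ be the set of pools with $|d\psi_k'/d\psi_k-1|\le\beta$ for all $k$. Every sequence of procedures satisfies*
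$$
\liminf_{t\to\infty}\ \sup_{\Psi'\in\mathcal N}\ t\,L(t,\Psi')\ge\min_k\sigma_k^2 .
$$

Our main result matches both bounds without knowledge of the pool.

**Theorem 3 (Upper Bound).** *For all $K,t\ge1$ and $\eta\in(0,1]$, there is a procedure that never resumes an interrupted run and satisfies, for every pool,*
$$
\sqrt{L(t,\Psi)}\le\min_k\Big\{(1+\eta)\frac{\sigma_k(t)}{\sqrt t}+C\eta^{-30}\rho_k(t/K)\Big\}.
$$

Both theorems are proved in Appendix A. We have not optimized the power of $\eta$.

The procedure is built on Algorithm 1. The algorithm replaces each estimator by its truncation $(Z,T)=(X\mathbb I\{D\le\tau\},D\wedge\tau)$ and studies it through pilots.

A *pilot with accuracy $\zeta$* first counts the number $n$ of truncated runs needed for their total time to reach $\zeta^{-4}\tau$. It then makes $n$ fresh truncated runs. It stops and *fails* if these need more than $6\zeta^{-4}\tau$ steps. Writing $\hat{\mathbb E}$ for the average over the fresh runs, it computes, for $0\le s\le\tau$ and $a\in[0,1]$,
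$$
\hat c(s)=\hat{\mathbb E}[T\wedge s],\qquad \hat\rho=\hat c(\tau)/\tau,\qquad
\hat v(s,a)=\hat{\mathbb E}[(Z-a)^2;T>s]+\hat\rho\,\mathbb I\{s<\tau\},
$$
$$
\hat\sigma=\frac12\int_0^\infty\min_{s,a}\Big\{\hat c(s)+\frac{\hat v(s,a)}{x^2}\Big\}dx,\qquad
\hat\phi=\frac{\hat\sigma}{\sqrt t}+\hat\rho .
$$
The *score* of the estimator is $\hat\phi$, or $\infty$ if the pilot fails. The term $\hat\rho$ in $\hat v$ accounts for variance that the pilot may have missed.

> **Algorithm 1: Core$(t,\varepsilon)$**, for real $t>0$ and $0<\varepsilon\le1/8$.
>
> 1. Set $\tau=\lfloor\varepsilon^5t/(55K)\rfloor$.
> 2. For $j=0,1,\dots$, run a pilot with accuracy $\varepsilon2^{-j/8}$ on each surviving estimator. If there is only one, go to step 3. Otherwise keep the half, rounded up, with the lowest scores.
> 3. Use the last pilot and set $\nu=\hat\sigma/((1-4\varepsilon)t)$. Give run $i$ the cap and guess that minimize $\hat c(s)+\hat v(s,a)/(i\nu)^2$, breaking ties by the least cap.
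> 4. Execute this plan on fresh truncated runs. Return the estimate (3) and the error bar $w=e^{5\varepsilon}\hat\phi$.
>
> If $\tau=0$, the last pilot fails, or time runs out, return $(\hat\mu,w)=(0,1)$.

The full procedure also spends a small part of its time on confidence intervals, which limit the damage when Algorithm 1 goes wrong.

**Corollary 1.** *Suppose that an estimator minimizing $\sigma_k$ has $\mathbb ED^a<\infty$ for some $a>1/2$. With $\eta=1/\log t$, the procedure of Theorem 3 satisfies $\limsup_t tL(t,\Psi)\le\min_k\sigma_k^2$. If every $\delta_k$ is finite, its regret (1) satisfies*
$$
\limsup_{t\to\infty}R(t)/t\le\min_k\sigma_k^2-\min_k\delta_kV_k .
$$

*Proof.* We may take $a\le1$. Then $\rho(s)\le s^{-a}\mathbb ED^a$, so the second term in Theorem 3 is $o(t^{-1/2})$. The central limit theorem quoted in Section 2 and Fatou's lemma give $\liminf_t tL_k(t)\ge\delta_kV_k$. ∎

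Section 6 shows that $\sigma^2\le\delta V$ and identifies when the inequality is strict. When it is strict for an estimator minimizing $\delta_kV_k$, the regret is negative and of order $t$.

## 5. Beating the Best Estimator

Theorem 2(a) chooses the other members of the pool to be unhelpful. We now ask how much accuracy can be certified from a *given* pool. Call an interval procedure *honest* if it covers $\mu$ with probability at least $0.9$ on every pool of size $K$.

Let $\psi|_s$ be the law of what is observed from a run capped at $s$. Call $\psi'$ a *$t$-alternative* to $\psi$ if
$$
\operatorname{KL}(\psi|_s\,\|\,\psi'|_s)\le\frac{c(s)}{2t}\qquad(1\le s\le t).
$$
Let $\omega^+(\psi,t)$ and $\omega^-(\psi,t)$ be the suprema of the amounts by which a $t$-alternative can raise and lower the mean. These are one-sided moduli of continuity in the spirit of Donoho & Liu (1991), with information measured per unit time. Define
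$$
\omega(\Psi,t)=\max\Big\{\min_k\omega^+(\psi_k,t),\ \min_k\omega^-(\psi_k,t)\Big\}.
$$
This quantity is determined by at most two members of the pool.

**Theorem 4 (Two Estimators Suffice).** *Every honest interval $I$ satisfies $\mathbb E|I|\ge0.3\,\omega(\Psi,t)$ on every pool. There is an honest interval that satisfies*
$$
\mathbb E|I|\le CK\log^4(2Kt)\,\omega(\Psi,t)
$$
*on every pool. For $t\ge K$, a factor of order $K$ in this bound is necessary.*

The proof is in Appendix C.

To see why two members may be needed, let $X$ be a fair bit. Suppose the first estimator halts in one step when $X=1$, and in $t+1$ steps otherwise. Let the second behave in the opposite way. Each alone has $\omega=1/2$, because its slow outputs are never seen. But Pinsker's inequality at $s=1$ gives $\omega^-(\psi_1,t)\le1/(2\sqrt t)$ and $\omega^+(\psi_2,t)\le1/(2\sqrt t)$. Indeed, one-step runs of the first bound $\mu$ from below, and those of the second bound it from above.

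## 6. Examples

The following proposition evaluates the gain from interruption.

**Proposition 1.**

*(a) If $V>0$ and $\delta<\infty$, then $\sigma^2\le\delta V$. The inequality is strict if and only if $c(s)/\delta+u(s)/V<1$ for some $s$.*

*(b) If $v_-\mathbb P(D>s)\le u(s)\le v_+\mathbb P(D>s)$ for all $s$, then*
$$
\sqrt{v_-}\ \mathbb E\sqrt{D\wedge t}\le\sigma(t)\le\sqrt{2v_+}\ \mathbb E\sqrt{D\wedge t}.
$$
*One can always take $v_+=1/4$. If $X$ and $D$ are independent, one can take $v_\pm=V$.*

*Proof.* We use the identity
$$
\tfrac12\int_0^\infty\min\{a,b/x^2\}\,dx=\sqrt{ab}.\tag{4}
$$

(a) The caps $0$ and $\infty$ give $g(x)\le\min\{\delta,V/x^2\}$. If the condition holds for some $s$, this inequality is strict near $x^2=V/\delta$. Otherwise it is an equality, since
$$
c(s)+u(s)/x^2\ge\big(c(s)/\delta+u(s)/V\big)\min\{\delta,V/x^2\}.
$$

(b) Put $T=D\wedge t$. The integrand defining $\sigma(t)$ is at least $\mathbb E\min\{T,v_-/x^2\}$, which gives the lower bound. For the upper bound, put $z=v_+/(2x^2)$. Use the cap $\lfloor z\rfloor$ if $z<t$, and the term $c(t)$ otherwise. The integrand is then at most $\mathbb E[T\mathbb I\{T\le z\}+3z\mathbb I\{T>z\}]$, whose integral over $x$ is $2\sqrt{2v_+}\,\mathbb E\sqrt T$. ∎

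### 6.1. Finite Expected Cost

By (a), interruption helps asymptotically exactly when some initial part of a run resolves a larger share of the variance than its share of the cost. A rejection sampler, whose running time is geometric and independent of its output, gains nothing.

In contrast, let $D=m^2$ with probability $1/m$ and $D=1$ otherwise, independently of $X$. Then $\delta V\ge mV$, while $\sigma^2\le8V$.

### 6.2. Heavy Tails

Since $\rho(t)\le\mathbb E\sqrt{\min(D/t,1)}$, every single estimator allows root MSE at most
$$
C\,\mathbb E\sqrt{\min(D/t,1)} .
$$
Suppose now that $X$ is nonconstant and happens to be independent of $D$, a fact the procedure is not told. By (b) and Theorem 2, this order is optimal. Hence the canonical MSE $O(1/t)$ is attainable, in the sense of Theorem 2(a), exactly when $\mathbb E\sqrt D<\infty$.

For $\mathbb P(D>s)\asymp s^{-a}$, we obtain the following orders of MSE.

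| Tail exponent | Finishing every run | Optimal |
|---|---|---|
| $1/2<a<1$ | at least $t^{-a}$ | $t^{-1}$ |
| $a=1/2$ | at least $t^{-1/2}$ | $t^{-1}\log^2t$ |
| $0<a<1/2$ | at least $t^{-a}$ | $t^{-2a}$ |

The middle column holds because, in expectation, only $O(t^a)$ runs precede the first one that outlasts the deadline. The case $a=1/2$ is the tail of a first passage time of simple random walk.

## 7. Conclusion

We have determined the error with which one can compete against the best of $K$ interruptible estimators. The answer holds up to a universal constant at every deadline, and it gives the exact asymptotic constant under a fractional moment condition. We have also shown that the accuracy a pool can certify is governed by a pair of its members.

Our procedures need the deadline in advance, and their constants are far from practical. It remains open to find the optimal dependence on $\eta$, to attain the exact constant without a known deadline, and to decide which logarithms in Theorem 4 are necessary.

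## A. Proofs for Section 4

### A.1. Preliminaries

The function $c$ is nondecreasing, while $u$ and $\rho$ are nonincreasing. Also, $\rho(s)\ge\mathbb P(D\ge s)$ and $\rho(s)\ge\min(1,1/s)$. Hence
$$
\mathcal E_K(\psi,t')\le\frac t{t'}\,\mathcal E_K(\psi,t)\quad(0<t'\le t),\qquad \mathcal E_K(\psi,t)\ge\frac1t\quad(t\ge1).\tag{5}
$$

Let $\tau\ge1$ be an integer. Suppose that $v(s)\le\gamma u(s)+p$ for all $s<\tau$, where $\gamma\ge1$ and $p\ge0$. Then
$$
\frac12\int_0^\infty\min\Big\{c(\tau),\ \min_{s<\tau}\Big[c(s)+\frac{v(s)}{x^2}\Big]\Big\}dx\le\gamma\sigma(\tau)+\sqrt{p\,c(\tau)}.\tag{6}
$$
Indeed, caps $s\ge\tau$ do not affect $\min\{c(\tau),g(x)\}$. The integrand is therefore at most $\gamma\min\{c(\tau),g(x)\}+\min\{c(\tau),p/x^2\}$, and (4) applies.

The minimum defining $g(x)$ is attained, by compactness. Let $s(x)$ be the least minimizer. It is nonincreasing in $x$: if a larger cap is strictly better than a smaller one at some $x$, it remains so at every smaller $x$.

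Since $g$ is finite and concave as a function of $x^{-2}$, it is locally Lipschitz, and $g'(x)=-2u(s(x))/x^3$ almost everywhere. Integration by parts, using $g(x)\le u(0)/x^2$, gives
$$
2\int_y^\infty\frac{u(s(x))}{x^2}\,dx=y\,g(y)+\int_y^\infty g(x)\,dx\qquad(y>0).\tag{7}
$$

### A.2. Proof of Theorem 2

We need two lemmas. The first shows that, for the purposes of time and information, every procedure acts like a mixture of capped runs.

**Lemma 1 (Scheduling).** *Fix a procedure and a pool. There are numbers $\lambda_{k,s}\ge0$, $1\le s\le t$, with the following properties.*

1. *The expected number of runs of estimator $k$ that receive an $r$th step is $\mathbb P(D_k\ge r)\sum_{s\ge r}\lambda_{k,s}$.*
2. *The expected time spent on estimator $k$ is $\sum_s\lambda_{k,s}c_k(s)$.*
3. *The KL divergence from the law of the transcript to its law under $\Psi'$ is $\sum_{k,s}\lambda_{k,s}\operatorname{KL}(\psi_k|_s\|\psi'_k|_s)$. The same decomposition holds for Fisher information in the families $(1+\theta H_k)\psi_k$ with bounded $H_k$.*

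*Proof.* Let $n_{k,r}$ be the expected number in the first claim. Put $N_{k,r}=n_{k,r}/\mathbb P(D_k\ge r)$, with $0/0=0$. Given the past, a run survives its $r$th step with probability $\mathbb P(D_k>r)/\mathbb P(D_k\ge r)$. Only survivors can receive another step, so $N_{k,r+1}\le N_{k,r}$. Also, $N_{k,t+1}=0$. Setting $\lambda_{k,s}=N_{k,s}-N_{k,s+1}$ proves the first claim.

Now charge $\kappa_k(r)\ge0$ for each $r$th step of a run of estimator $k$. The expected total charge is
$$
\sum_{k,s}\lambda_{k,s}\sum_{r\le s}\mathbb P(D_k\ge r)\,\kappa_k(r).
$$
The inner sum is the expected charge of one run capped at $s$. Taking $\kappa=1$ proves the second claim.

Given the past, the law of the outcome of a step depends only on $(k,r)$. Taking $\kappa_k(r)$ to be its KL divergence or Fisher information, and applying the chain rule, proves the third claim. ∎

In particular, replacing every member of a pool by a $t$-alternative gives KL divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

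The second lemma finds a perturbation that moves the mean while revealing little information under every cap at once. Let $\mathcal G_s$ be the $\sigma$-field generated by a run capped at $s$. Put $M_s=\mathbb E[X\mid\mathcal G_s]$, with $M_\infty=X$, so that $\mathbb E(X-M_s)^2=u(s)$.

**Lemma 2 (Hardest Direction).** *For $y>0$, let*
$$
H=\int_y^\infty\frac{X-M_{s(x)}}{x^2}\,dx,\qquad H_s=\mathbb E[H\mid\mathcal G_s].
$$
*Then $\mathbb EH=0$, $|H|\le1/y$, and $\mathbb EH_s^2\le c(s)$ for every finite $s$. For every $\tau>0$,*
$$
\mathbb E[HX]\ge\frac12\int_y^\infty g\ \ge\ \sigma(\tau)-\frac{y\,c(\tau)}2 .
$$

*Proof.* The first two claims are immediate. Since $\mathbb E[(X-M_r)X]=u(r)$, the last claim follows from (7) and the definition of $\sigma(\tau)$.

For the remaining claim, note that $\mathbb E[X-M_r\mid\mathcal G_s]=M_s-M_{r\wedge s}$. By orthogonality of martingale increments, the inner product of these variables for $r$ and $r'$ is $(u(r\vee r')-u(s))_+$. As $s(x)$ is nonincreasing,
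$$
\mathbb EH_s^2=2\int_y^\infty\frac{\big(u(s(x))-u(s)\big)_+}{x^3}\,dx=\int_y^\infty\big(f'(x)\big)_+\,dx,
$$
where $f(x)=c(s)+u(s)/x^2-g(x)\ge0$.

Because $u(s(x))$ is nondecreasing, the integrand either vanishes or is positive exactly on a half-line with some left endpoint $z\ge y$. In the latter case, the integral equals $f(\infty)-f(z)\le c(s)$. ∎

Take $y=t^{-1/2}$ and $\theta=\pm y/2$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the law $\psi_\theta=(1+\theta H)\psi$ satisfies
$$
\operatorname{KL}(\psi|_s\,\|\,\psi_\theta|_s)=-\mathbb E\log(1+\theta H_s)\le\frac{c(s)}{4t}.\tag{8}
$$
Thus $\psi_\theta$ is a $t$-alternative.

*Proof of Theorem 2(a).* We construct two pairs of pools.

*First pair.* Take $K$ copies of $\psi$ and $K$ copies of $\psi_\theta$, with $\theta=1/(2\sqrt t)$. By (8), the transcripts are within total variation distance $1/2$. The density ratio is at most $3/2$, so $c$, $u$ and $\mathcal E_K$ grow by at most that factor. By Lemma 2, the means differ by at least
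$$
\Delta_1=\frac{\sigma(t)}{2\sqrt t}-\frac{\rho(t/K)}4 .
$$

*Second pair.* Put $p=\rho(t/K)/5$, and let $q$ be the largest integer with $\mathbb P(D\ge q)\ge p$. Using auxiliary randomness, choose an event $A$ of probability $p$ with $\{D>q\}\subseteq A\subseteq\{D\ge q\}$. Since
$$
5pt/K=c(t/K)\le c(q)+pt/K,
$$
we have $c(q)\ge4pt/K$.

Define $X'$ by replacing $X$ on $A$ with one of the constants $0$ and $1$, chosen so that the mean moves by at least $\Delta_2=p/2$. Let $\psi'$ be the law of $(X',D)$. This change leaves $c$ unchanged and increases $u$ by at most $p$. By (6),
$$
\mathcal E_K(\psi',t)\le\mathcal E+\sqrt{p\rho(t)}\le\tfrac32\mathcal E .
$$

Let the decoys $\bar\psi$ and $\bar\psi'$ be the laws of $(X,D+t\mathbb I_A)$ and $(X',D+t\mathbb I_A)$. They behave identically before the deadline. Run the procedure on $K$ copies of $\bar\psi$, and choose an index $k$ that receives expected time at most $t/K$. Lemma 1 gives
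$$
\sum_{s\ge q}\lambda_{k,s}\le\frac{t}{K\,c(q)}\le\frac1{4p}.
$$
A run about to receive its $q$th step lies in $A$ with conditional probability $p/\mathbb P(D\ge q)$. Hence, with probability at least $3/4$, no run of estimator $k$ that lies in $A$ receives a $q$th step.

Let $\Psi$ have $\psi$ in position $k$ and $\bar\psi$ elsewhere. Let $\Psi'$ have $\psi'$ in position $k$ and $\bar\psi'$ elsewhere. Each has a common mean. Under the natural coupling, both transcripts agree with the all-decoy transcript on the event just described. Their total variation distance is therefore at most $1/4$.

*Conclusion.* Use the pair corresponding to $\Delta=\max(\Delta_1,\Delta_2)$. Then $\rho(t/K)\le10\Delta$ and $\sigma(t)/\sqrt t\le7\Delta$, so $\Delta\ge\mathcal E/17$. Since $(\hat\mu-\mu)^2+(\hat\mu-\mu')^2\ge\Delta^2/2$, the two losses sum to at least $\Delta^2/4$. Finally, $17\sqrt8<49$. ∎

*Proof of Theorem 2(b).* Fix $0<b<\min_k\sigma_k$. Apply Lemma 2 to each estimator, with $y$ so small that $\mathbb E[H_kX]\ge b$ for all $k$. Scale each $H_k$ down to obtain equality.

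For $|\theta|\le t^{-1/4}$, the laws $(1+\theta H_k)\psi_k$ form a pool with mean $\mu+b\theta$. Their density ratios differ from one by at most $\beta_t=t^{-1/4}/y$, so these pools lie in $\mathcal N$ for large $t$.

A run capped at $s$ has Fisher information at most $c_k(s)/(1-\beta_t)$ and expected cost at least $(1-\beta_t)c_k(s)$. By Lemma 1, the transcript has information at most $t/(1-\beta_t)^2$.

We use the van Trees inequality (Gill & Levit, 1995) in the following form. In a smooth family on $[-r,r]$ with information at most $\mathcal I$, every estimate of $\theta$ has maximal MSE at least $1/(\mathcal I+\pi^2/r^2)$. It applies here because the likelihood ratio is a positive polynomial in $\theta$ with bounded coefficients. Thus
$$
\sup_{\Psi'\in\mathcal N}L(t,\Psi')\ge\frac{b^2}{t(1-\beta_t)^{-2}+\pi^2\sqrt t}.
$$
Let $t\to\infty$, and then let $b\uparrow\min_k\sigma_k$. ∎

### A.3. Proof of Theorem 3

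We prove slightly more, by allowing the means to differ. Let $\mathcal M$ be the smallest interval containing them, and let $d(z)$ be the distance from $z$ to $\mathcal M$. We establish the bound of Theorem 3 for $(\mathbb E\,d(\hat\mu)^2)^{1/2}$.

First consider one truncated estimator $(Z,T)$. Write $\rho=\rho(\tau)$ and
$$
S(s)=\mathbb P(T>s),\qquad \ell(s,a)=\mathbb E[(Z-a)^2;T>s],\qquad v(s,a)=\ell(s,a)+\rho\,\mathbb I\{s<\tau\}.
$$
Let $\phi$ be the score computed from $c,v,\rho$ in place of their empirical versions. For $s<\tau$,
$$
\min_av(s,a)\le u(s)+\mathbb P(D>\tau)+\rho\le u(s)+2\rho .
$$
Since $\tau\le t$, (6) gives
$$
\phi\le\frac{\sigma(\tau)+\rho\sqrt{2\tau}}{\sqrt t}+\rho\le\frac{\sigma(t)}{\sqrt t}+3\rho(\tau).\tag{9}
$$

The next bound does not depend on the number of possible caps. This is what keeps logarithms out of the theorem.

**Lemma 3.** *For empirical averages over $n$ independent runs and any $r>0$,*
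$$
\mathbb E\max_s\frac{|\hat S(s)-S(s)|}{S(s)+r}+\mathbb E\sup_{s,a}\frac{|\hat\ell(s,a)-\ell(s,a)|}{\ell(s,a)+r}\le\frac C{\sqrt{nr}} .
$$

*Proof.* For any bounded function $W$ of $(Z,T)$,
$$
\mathbb E\max_s\big|(\hat{\mathbb E}-\mathbb E)\,W\mathbb I\{T>s\}\big|\le4\sqrt{\mathbb EW^2/n}.\tag{10}
$$
To see this, symmetrize, condition on the sample, sort it by decreasing $T$, and apply Doob's $L^2$ inequality to the signed partial sums.

Take $W=\mathbb I\{T>s_0\}$, where $s_0$ is the least cap with $S(s_0)\le r$. This gives
$$
\mathbb E\max_{S(s)\le r}|\hat S(s)-S(s)|\le4\sqrt{r/n}.
$$
If $j\ge0$ is the least integer with $S(s)\le2^jr$, then $S(s)+r\ge2^{j-1}r$. Applying the last display at each level $2^jr$ and summing bounds the first expectation in the lemma.

Next, among pairs with $\ell(s,a)\le r$, choose $(s_0,a_0)$ with $s_0$ least. Put $W=(Z-a_0)\mathbb I\{T>s_0\}$, so that $\mathbb EW^4\le\mathbb EW^2\le r$. For any pair with $\ell(s,a)\le r$, put $b=a_0-a$. Then
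$$
(Z-a)^2\mathbb I\{T>s\}=(W^2+2bW+b^2)\,\mathbb I\{T>s\}.
$$
Moreover, $|b|\le1$ and $b^2S(s)\le2\ell(s,a)+2\ell(s,a_0)\le4r$. Hence $b^2\le5r/(S(s)+r)$.

Apply (10) to the first two terms and the bound already proved to the third. We obtain $\mathbb E\sup_{\ell\le r}|\hat\ell-\ell|\le C\sqrt{r/n}$. Summing over the levels $2^jr$ as before finishes the proof. ∎

Call a pilot with accuracy $\zeta\le1$ *accurate* if it does not fail and $\hat c,\hat v$ are everywhere within a factor $e^{\zeta}$ of $c,v$. In that case, $\hat\rho$ and $\hat\phi$ are within the same factor of $\rho$ and $\phi$.

**Lemma 4.** *A pilot uses at most $8\zeta^{-4}\tau$ steps and is accurate with probability at least $1-C\zeta$.*

*Proof.* Put $\Lambda=\zeta^{-4}$. The two batches use at most $(\Lambda+1)\tau$ and $6\Lambda\tau$ steps.

The total time of $m$ truncated runs has mean $m\rho\tau$ and variance at most $m\rho\tau^2$. By Chebyshev's inequality, except with probability $C/\Lambda$, we have $\Lambda/2\le n\rho\le3\Lambda$ and the second batch finishes.

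The runs of the second batch are independent of $n$. Given $n\ge\Lambda/(2\rho)$, apply Lemma 3 with $r=\rho$ and Markov's inequality. Both suprema are at most $\zeta/6$, except with probability $C/(\zeta\sqrt\Lambda)=C\zeta$.

For $s\le\tau$, we have $c(s)=\sum_{j<s}S(j)$ and $s\rho\le c(s)$. Hence $|\hat c-c|\le\zeta c/3$. It follows that $|\hat v-v|\le\zeta v/2$; at $s=\tau$, both $\hat v$ and $v$ vanish. These bounds imply accuracy. ∎

**Lemma 5.** *For Algorithm 1, there is an event $G$ with $\mathbb P(G^c)\le C\varepsilon$ such that $\mathbb E[d(\hat\mu)^2/w^2;G]\le1$ and, on $G$,*
$$
w\le W(t,\varepsilon):=\min_k\Big\{e^{C\varepsilon}\frac{\sigma_k(t)}{\sqrt t}+C\varepsilon^{-5}\rho_k(t/K)\Big\}.
$$

*Proof.* If $\tau=0$, then $\rho_k(t/K)\ge\varepsilon^5/55$ for all $k$, and the output $(0,1)$ suffices. Assume that $\tau\ge1$. Then $\rho_k(\tau)\le110\,\varepsilon^{-5}\rho_k(t/K)$.

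*Selection.* Step 2 is median elimination (Even-Dar et al., 2006). Round $j$ involves $\lceil K2^{-j}\rceil\le2K2^{-j}$ estimators. Its total time is therefore at most
$$
\sum_{j\ge0}16K\varepsilon^{-4}2^{-j/2}\tau\le55K\varepsilon^{-4}\tau\le\varepsilon t .
$$

Write $\zeta_j=\varepsilon2^{-j/8}$. By Lemma 4 and Markov's inequality, two things hold in round $j$, except with probability $C\zeta_j$: the survivor with the least $\phi$ has an accurate pilot, and fewer than half of the pilots are inaccurate. Some retained estimator then has an accurate pilot. If the best survivor is dropped, its score is at least that of this retained estimator. So the least surviving $\phi$ grows by a factor of at most $e^{2\zeta_j}$.

Since $\sum_j\zeta_j\le C\varepsilon$, there is an event $G_0$ of probability at least $1-C\varepsilon$ on which the last pilot is accurate and $\hat\phi\le e^{C\varepsilon}\min_k\phi_k$. By (9), $w\le W(t,\varepsilon)$ on $G_0$. From now on, condition on the pilots and assume that $G_0$ holds.

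*The plan.* Let $c_x$ and $v_x$ be the values of $\hat c$ and $\hat v$ at the minimizer of $\hat c+\hat v/x^2$ with the least cap. The arguments of Section A.1 apply to $\hat c$ and $\min_a\hat v$. Thus the cap and $c_x$ are nonincreasing, and $v_x$ is nondecreasing. Letting $y\downarrow0$ in (7), we get
$$
\int_0^\infty\frac{v_x}{x^2}\,dx=\int_0^\infty c_x\,dx=\hat\sigma .
$$

The cap is $0$ for large $x$, since $\hat c(s)\ge1$ for $s\ge1$. It is $\tau$ for $x<\tau^{-1/2}$, since then $\hat\rho/x^2>\hat c(\tau)$. By (4), $\hat\sigma\le\sqrt{2\tau}$. Writing $t'=(1-4\varepsilon)t$, every index $i$ with $s_i<\tau$ therefore satisfies
$$
i\ge\frac{t'}{\sqrt2\,\tau}\ge1+\frac2\varepsilon .
$$
In particular $s_1=\tau$, so this is a valid plan for $(Z,T)$.

*Error.* Indices with $s_i=\tau$ contribute nothing in Theorem 1. For all other indices, $(i+1)/(i-1)\le e^\varepsilon$. If the plan is run to completion, its variance is thus at most
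$$
e^{2\varepsilon}\sum_{i\ge1}\frac{v_{i\nu}}{i(i+1)}
\le e^{2\varepsilon}\nu\sum_{i\ge1}\int_{i\nu}^{(i+1)\nu}\frac{v_x}{x^2}\,dx
\le e^{2\varepsilon}\frac{\hat\sigma^2}{t'} .
$$
The bias from truncation is at most $\mathbb P(D>\tau)\le\rho\le e^\varepsilon\hat\rho$. Since $(1-4\varepsilon)^{-1/2}\le e^{4\varepsilon}$, the conditional MSE about the selected estimator's mean is at most $w^2$.

*Time.* The expected duration of the plan is at most
$$
e^\varepsilon\sum_{i\ge1}c_{i\nu}\le e^\varepsilon\hat\sigma/\nu=e^\varepsilon t'\le(1-2\varepsilon)t .
$$
The duration is a sum of independent terms in $[0,\tau]$, so its variance is at most $\tau t$. It exceeds $(1-\varepsilon)t$ with probability at most $\tau/(\varepsilon^2t)\le\varepsilon$.

Let $G$ be the event that $G_0$ holds and the plan finishes. On $G$, the output equals that of the completed plan, which proves the lemma. ∎

It remains to control the error off $G$. We use intervals at increasing confidence levels, an idea also used by Devroye et al. (2016). Write $\mathcal E^*(t)=\min_k\mathcal E_K(\psi_k,t)$.

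**Lemma 6.** *For $t>0$ and $\alpha\in(0,1/2]$, there is a procedure that uses at most $t$ steps and returns an interval with the following property. With probability at least $1-\alpha$, the interval meets $\mathcal M$ and all its points are within distance $C\log(1/\alpha)\,\mathcal E^*(t)$ of $\mathcal M$.*

*Proof.* Fix a universal $\varepsilon_0$ for which $\mathbb P(G^c)\le1/16$. Run $m$ independent copies of Core$(t/m,\varepsilon_0)$, with $m$ odd, and form the intervals $[\hat\mu-4w,\hat\mu+4w]$.

By Lemma 5 and Markov's inequality, each interval, with probability at least $7/8$, meets $\mathcal M$ and has length at most $8W(t/m,\varepsilon_0)$. By (5), this length is at most $Cm\,\mathcal E^*(t)$. For a suitable $m\le C\log(1/\alpha)$, Hoeffding's inequality shows that a majority have both properties with probability at least $1-\alpha$.

Return the interval from the median left endpoint to the median right endpoint. On the majority event, the former is at most $\max\mathcal M$, the latter is at least $\min\mathcal M$, and both are within the stated distance of $\mathcal M$. ∎

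*Proof of Theorem 3.* Let $\eta\le1/2$, and obtain $\hat\mu_0$ from Core$((1-\eta)t,\eta^6)$. For $j=1,\dots,J=\lceil\log_2(2t)\rceil$, obtain $I_j$ from Lemma 6 with budget $\eta2^{-j}t$ and $\alpha_j=\eta^632^{-j}$. Project $\hat\mu_0$ successively onto $I_1,\dots,I_J$, and finally onto $[0,1]$. The total time is at most $t$.

Say that stage $0$ fails if $G$ does not occur, and that stage $j\ge1$ fails if $I_j$ violates the conclusion of Lemma 6. Stage $j\ge0$ fails with probability at most $C\eta^632^{-j}$. By (5) and $\log(1/\alpha_j)\le C2^j/\eta$, a successful $I_j$ lies within distance
$$
r_j=C\eta^{-2}4^j\mathcal E^*(t)
$$
of $\mathcal M$.

Projection onto an interval that meets $\mathcal M$ never increases $d$. So if no stage fails, the final distance is at most $d(\hat\mu_0)$. If the last failure occurs at stage $j<J$, the final distance is at most $r_{j+1}$. In all cases it is at most $1$. Writing $W=W((1-\eta)t,\eta^6)$ and using $\mathcal E^*(t)\ge1/t$, we obtain
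$$
\mathbb E\,d(\hat\mu)^2\le W^2+C\sum_{j=0}^{J-1}\eta^632^{-j}r_{j+1}^2+C\eta^632^{-J}\le W^2+C\eta^2\mathcal E^*(t)^2 .
$$
Taking square roots gives the theorem with $1+C\eta$ in place of $1+\eta$. Replacing $\eta$ by $\eta/C$ finishes the proof. ∎

## B. Handling Unbounded Outputs

The asymptotic gain does not require bounded outputs. Suppose only that the estimators have a common mean and that all $V_k$ and $\delta_k$ are finite.

Fix $\eta$, clip the outputs to $[-B,B]$ with $B=\eta^{31}\sqrt t$, and rescale them to $[0,1]$. Clipping is 1-Lipschitz, so it does not increase $u$, and $\sigma$ scales linearly with the outputs. Each mean moves by at most
$$
\mathbb E[X^2;|X|>B]/B=o(t^{-1/2}).
$$
Since Section A.3 allows unequal means, it gives
$$
\limsup_{t\to\infty}\sqrt{tL(t,\Psi)}\le\min_k\big\{(1+\eta)\sigma_k+C\eta K\delta_k\big\}.
$$
The right side tends to $\min_k\sigma_k$ as $\eta\to0$.

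## C. Proofs for Section 5

To bound $\mu$ from below, we cut the output into layers and truncate each layer at its own time. For $b\in(0,1/2]$, put
$$
U_b=\min\{(X/b-1)_+,1\}.
$$
Let $\psi_{b,\tau}$ be the law of $(U_b\mathbb I\{D\le\tau\},D\wedge\tau)$. Its runs can be simulated from runs of $\psi$ at no extra cost.

**Lemma 7.** *Suppose that $\omega^-(\psi,t)\le\omega$ and $b\,\mathbb EU_b>4\omega>0$. Then there is a power of two $\tau<2t$ such that*
$$
b\,\mathbb E[U_b;D>\tau]\le4\omega,\qquad b\,\mathcal E_1(\psi_{b,\tau},t)\le48\,\omega .
$$

*Proof.* Write $U=U_b$. Let $q\ge1$ be the least integer with $b\,\mathbb E[U;D>q]\le4\omega$. The event $F=\{U>0,\ D\ge q\}$ then has probability greater than $4\omega/b$.

Define $\psi'$ by resetting $X$ to $0$ on $F$ with probability $\kappa=2\omega/(b\,\mathbb P(F))<1/2$. Since $X>b$ on $F$, the mean falls by at least $2\omega$. Hence $\psi'$ is not a $t$-alternative.

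The capped laws agree for $s<q$. Also, $\psi'\ge(1-\kappa\mathbb I_F)\psi$, so every capped KL divergence is at most
$$
-\mathbb P(F)\log(1-\kappa)\le4\omega/b .
$$
Therefore $c(s)/(2t)<4\omega/b$ for some $s$ with $q\le s\le t$. Let $\tau$ be the power of two in $[q,2q)$. Then $\tau<2t$, the first claim holds, and
$$
b\,c(\tau)\le2b\,c(q)\le16\,\omega t.\tag{11}
$$

Next, let $u_U$ and $\sigma_U$ refer to the law of $(U,D)$. Build $H$ from this law as in Lemma 2, with $y=t^{-1/2}$. Since $H$ is a function of $(U,D)$, the variable $H_s$ is the same whether a finished run reveals $U$ or $X$. By (8), the law $(1-H/(2\sqrt t))\psi$ is a $t$-alternative to $\psi$.

Both $U$ and $X-bU$ are nondecreasing functions of $X$, so their covariance given $D>s$ is nonnegative for every $s$. Integrating in the definition of $H$ gives $\mathbb E[HX]\ge b\,\mathbb E[HU]$. Consequently,
$$
\omega\ge\frac b{2\sqrt t}\Big(\sigma_U(\tau)-\frac{c(\tau)}{2\sqrt t}\Big).
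$$
By (11), it follows that $b\,\sigma_U(\tau)/\sqrt t\le10\omega$.

The unresolved variance of $\psi_{b,\tau}$ is zero at cap $\tau$. At a cap $s<\tau$, it is at most
$$
2u_U(s)+2\,\mathbb E[U^2;D>\tau]\le2u_U(s)+8\omega/b .
$$
Applying (6) and (11), we conclude that
$$
b\,\mathcal E_1(\psi_{b,\tau},t)\le\frac{2b\,\sigma_U(\tau)}{\sqrt t}+\sqrt{\frac{8\omega\,b\,c(\tau)}t}+\frac{b\,c(\tau)}t\le\big(20+\sqrt{128}+16\big)\omega\le48\,\omega .\qquad∎
$$

*Proof of Theorem 4.* Write $\omega=\omega(\Psi,t)$.

*Lower bound.* Let $0<\Delta<\omega$. Every $\psi_k$ has a $t$-alternative that moves its mean by more than $\Delta$, in a direction common to all $k$. By convexity of KL divergence, mixing with $\psi_k$ gives a $t$-alternative that moves the mean by exactly $\Delta$.

These alternatives form a pool. By Lemma 1, its transcript is within total variation distance $1/2$ of the original. Under $\Psi$, an honest interval therefore contains both means with probability at least $1-0.1-0.1-0.5=0.3$. Let $\Delta\uparrow\omega$.

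*Upper bound.* First note that $\omega\ge1/(8t)$. Indeed, let $\xi$ be the endpoint of $[0,1]$ farther from $\mu$. Mixing any $\psi_k$ with a point mass at $(\xi,1)$, with weight $1/(4t)$, gives a $t$-alternative that moves the mean by at least $1/(8t)$.

Let $J=\lceil\log_2(2t)\rceil$, and let $b$ range over $2^{-1},\dots,2^{-J}$. Then
$$
\sum_bbU_b=(X-2^{-J})_+ .
$$
There are $N\le CK\log^2(2t)$ triples $(k,b,\tau)$ in which $\tau<2t$ is a power of two. For each, apply Lemma 6 to the single estimator $(\psi_k)_{b,\tau}$, with budget $t/(2N)$ and $\alpha=1/(20Nt)$. Let $l_{k,b,\tau}$ be the left endpoint, and set
$$
\underline\mu=\max_k\sum_bb\,\max\{0,\ \max_\tau l_{k,b,\tau}\}.
$$

All $N$ intervals succeed with probability at least $1-1/(20t)$. On that event, each $l_{k,b,\tau}$ is at most the mean of $U_b$ under $\psi_k$, so $\underline\mu\le\mu$.

Now choose $k$ with $\omega^-(\psi_k,t)\le\omega$. A layer with $b\,\mathbb EU_b\le4\omega$ is underestimated by at most $4\omega$. For any other layer, Lemma 7 and (5) bound the shortfall by $4\omega+CN\log(1/\alpha)\,\omega$. Since $2^{-J}\le4\omega$,
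$$
\mu-\underline\mu\le2^{-J}+CJN\log(1/\alpha)\,\omega\le CK\log^4(2Kt)\,\omega .
$$

Use the other half of the budget to apply the same construction to $1-X$, obtaining an upper bound $\overline\mu$. Return $[\underline\mu,\overline\mu]\cap[0,1]$. The total failure probability is at most $1/(10t)\le\min(0.1,\omega)$, and the length is always at most $1$. This proves honesty and the bound on the expected length.

*The factor $K$.* Let $\psi$ be the point mass at $(X,D)=(0,1)$, and let $t\ge K$. Then $\mathcal E_K(\psi,t)=K/t$. Combine Theorem 2(a) with the coverage argument above. For every honest interval, we obtain a pool containing $\psi$ on which $\mathbb E|I|\ge0.3K/(17t)$.

Any $t$-alternative to $\psi$ puts mass at least $e^{-1/(2t)}$ on the point $(0,1)$. Hence this pool has $\omega\le1/(2t)$, and $\mathbb E|I|\ge K\omega/29$. ∎
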